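# Sharp Limits of the Time-Reversed BSDE Iteration with an Approximate Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-reversed BSDE method of Mei and Taghvaei estimates gradients in diffusion models by alternating a reverse-time simulation with a regression. The simulation requires a score, which is known only approximately. We determine what accuracy is guaranteed by a score error of size $\epsilon\le1$, measured uniformly in space. We assume state-independent noise, a bounded pathwise adjoint, zero initialization, and exact simulation and regression. The worst case over models is taken separately for each number of iterations $j$.

For $j\le\epsilon^{-2}$ the worst-case error is $(\Theta(\epsilon\sqrt j))^j$. Its minimum over $j$ is $e^{-\Theta(1/\epsilon^2)}$ as $\epsilon\to0$, and for fixed $\epsilon$ it grows like $(2\sqrt2+o(1))^j$. Apart from the constants, no linear combination of the iterates improves on early stopping, even if it is tuned to the model. The lower bounds use planar diffusions with Gaussian marginals, a spatially constant score error, and smooth feedback of unrestricted size. We also give, for every $\epsilon>0$, an explicit degenerate model on which the iteration diverges.

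## I. Introduction

Fine-tuning a diffusion model by stochastic optimal control requires the gradient of an expected cost. Adjoint matching [2] obtains it from a pathwise adjoint process. Mei and Taghvaei [1], extending [3], instead compute the adapted adjoint, which solves a backward stochastic differential equation (BSDE). They simulate this BSDE in reverse time and repeatedly regress it on the reversed state.

The reversed state is driven by a learned score. In [1, Remark 1] it is argued that an approximate score suffices, and [1, Prop. 2] states a rate $(MT)^j/j!$, where $M$ depends on the model and on a finite-dimensional function class. The true gradient is indeed a fixed point whatever score is used. We ask how much of the error due to the score can be removed by iterating.

The closest earlier result is that of Hutzenthaler, Kruse and Nguyen [4]. They prove that Picard iteration for a Lipschitz BSDE converges at the rate $C^j/\sqrt{j!}$, and that this is sharp. We show that the iteration of [1] is a Picard iteration whose coefficient is a mismatch of *forward* drifts. The score error controls only the mismatch of *reverse* drifts. As a result, the factor $\sqrt{j!}$ moves from the denominator to the numerator.

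Two other works are related. Tang, Valko and Munos [5] identify off-policy iterates with Taylor polynomials in finite Markov decision processes, and our expansion is a continuous-time counterpart of theirs. Delbaen and Tang [6] relate the spectral radius of a stochastic integral operator to exponential moments of quadratic variation. The same mechanism drives the divergence found here.

Under the assumptions of Sec. II, we obtain: (i) matching bounds on the worst-case error for $j\le\epsilon^{-2}$, and its exact growth rate $2\sqrt2$ for large $j$; (ii) matching lower bounds for the whole span of the iterates, including a floor $e^{-C/\epsilon^2}$ for every $j$. With degenerate noise and nonsmooth data, we also obtain (iii) a closed-form divergent example.

Sec. II states the problem and the main theorem. Sec. III expands the iterates and proves the upper bounds. Sec. IV turns stopped Wiener processes into diffusion models, and Sec. V uses these for the lower bounds. Sec. VI contains the example.

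## II. Problem Formulation

Consider the $n$-dimensional diffusion with feedback $k$,
$$dX_t=f(t,X_t)\,dt+g(t)\big(k(t,X_t)\,dt+dW_t\big),\qquad X_0\sim q_0,\quad 0\le t\le T. \tag{1}$$
Denote its law by $P$, its marginal densities by $p_t$, and its filtration by $\mathcal F_t$. Let $\Gamma_{t,u}$ solve $\partial_u\Gamma_{t,u}=\Gamma_{t,u}\,\partial_xf(u,X_u)^\top$ with $\Gamma_{t,t}=I$. The pathwise adjoint and the gradient to be computed are
$$\mathsf Y_t=\Gamma_{t,T}\nabla\ell_f(X_T),\qquad \phi(t,x)=\mathbb E[\mathsf Y_t\mid X_t=x].$$

Put $G=gg^\top$. The score is $s=G\nabla\log p_t$, and the algorithm uses an approximation $\hat s=s+gv$. Starting from $\phi^0=0$, it simulates
$$d\tilde X_t=(\hat s-f-gk)\,dt+g\,d\tilde W_t,\qquad \tilde X_0\sim p_T, \tag{2}$$
$$d\tilde Y^j_t=\big(\partial_xf^\top\tilde Y^j_t+\partial_x\phi^{j-1}\hat s+\operatorname{Tr}(G\,\partial_x^2\phi^{j-1})\big)dt+\partial_x\phi^{j-1}g\,d\tilde W_t, \tag{3}$$
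where $\tilde Y^j_0=\nabla\ell_f(\tilde X_0)$ and all coefficients are evaluated at $(T-t,\tilde X_t)$. It then sets
$$\phi^j(t,x)=\mathbb E[\tilde Y^j_{T-t}\mid\tilde X_{T-t}=x]. \tag{4}$$
This is the procedure of [1, Sec. IV] with exact regression over all functions. Let $\hat P$ be the law of $(\tilde X_{T-t})_{t\le T}$, with expectation $\hat{\mathbb E}$ and marginals $\rho_t$. We write $X$ for the path under either law.

An instance is **$\epsilon$-admissible** if the following hold.

- **(A1)** The matrix $g$ is continuous and invertible. The functions $f,k$ are continuous and Lipschitz in $x$, and $f,\ell_f$ are $C^1$ in $x$. For $\hat s=s$, equation (2) is well posed and gives the time reversal of $X$, as in [7].
- **(A2)** $\|\mathsf Y_t\|\le1$ almost surely for every $t$.
- **(A3)** Each $\phi^j$ is continuous and, piecewise in time, $C^{1,2}$. The variable $\int_0^T\|\partial_x\phi^j(t,X_t)\|^2dt$ has all moments under $\hat P$.
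- **(A4)** $\int_0^T\sup_x\|v(t,x)\|^2dt\le\epsilon^2$.

Use the norm $\|\psi\|_\rho=\sup_t\|\psi(t,\cdot)\|_{L^2(\rho_t)}$, and define
$$\mathrm{Err}_j(\epsilon)=\sup\|\phi^j-\phi\|_\rho,\qquad \mathrm{Opt}_j(\epsilon)=\sup\ \inf_{\psi\in\operatorname{span}\{\phi^1,\dots,\phi^j\}}\|\psi-\phi\|_\rho .$$
Both suprema are over $\epsilon$-admissible instances of any dimension and horizon.

The update $\phi^{j-1}\mapsto\phi^j$ is affine. Hence any method that makes $j$ updates and forms scalar linear combinations stays in this span. Examples are damping, momentum, Anderson acceleration and GMRES.

**Theorem 1.** *There are universal constants $c,C>0$ such that the following hold for $0<\epsilon\le1$.*

*(a) If $1\le j\le\epsilon^{-2}$, then*
$$(c\epsilon\sqrt j)^j\le\mathrm{Opt}_j(\epsilon)\le\mathrm{Err}_j(\epsilon)\le(C\epsilon\sqrt j)^j .$$

*(b) If $j\ge\epsilon^{-2}$, then*
$$e^{-C/\epsilon^2}\le\mathrm{Opt}_j(\epsilon)\le\min_{0\le i\le j}\mathrm{Err}_i(\epsilon)\le e^{1-c/\epsilon^2}.$$

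*(c) $\lim_{j\to\infty}\mathrm{Err}_j(\epsilon)^{1/j}=2\sqrt2$.*

The lower bounds hold for the error at $t=0$, and they use only **planar instances**. By this we mean that $n=2$, $f=0$, $g=I$ and $\ell_f(x,y)=\sqrt{1+y^2}$, that $k$ is smooth and compactly supported, that every $p_t$ is Gaussian, and that $v$ does not depend on the state.

## III. Expansion of the Iterates

### A. Notation

The letters $c,C$ denote universal positive constants that may change from line to line.

Girsanov's theorem in reverse time and (A4) show that $R=d\hat P/dP$ is positive and that $\hat{\mathbb E}R^q\le e^{q^2\epsilon^2}$ for $|q|\ge1$. Let $R_t=\mathbb E[R\mid\mathcal F_t]$ and write $dR_t=-R_t\theta_t^\top dW_t$. Then $\hat W=W+\int\theta\,dt$ is a Wiener process under $\hat P$. Thus $g\theta$ is the mismatch of the forward drifts.

For a fixed starting time $t$, put
$$D_u=\frac{R_t}{R_u},\qquad \xi=\log D_T,\qquad \tau=\int_t^T\|\theta_u\|^2du,\qquad M_u=\int_t^u\theta^\top d\hat W .$$
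Then $D$ is the stochastic exponential of $M$, and $M_T=\xi+\tau/2$. Define polynomials $H_i$ by
$$\mathcal E_\lambda:=e^{\lambda M_T-\lambda^2\tau/2}=e^{\lambda\xi+\lambda(1-\lambda)\tau/2}=\sum_{i\ge0}\lambda^iH_i(\xi,\tau).$$
The coefficient $H_i(\xi,\tau)$ is the terminal value of the iterated integral $H^i$, where $H^0=1$, and $dH^i=H^{i-1}dM$ with $H^i_t=0$ for $i\ge1$.

**Lemma 1.** *Under $\hat P$, the variable $\tau$ has all moments. For $|q|\ge1$ and $2\le p\le4\epsilon^{-2}$,*
$$\hat{\mathbb E}e^{q\xi}\le e^{4q^2\epsilon^2},\qquad \|\xi\|_p\le C\epsilon\sqrt p,\qquad \|\sqrt\tau\|_p\le C\epsilon p .$$

*Proof.* Since $1/R_u$ is a $\hat P$-martingale, Jensen's inequality extends the moment bound from $R$ to $R_t$. Cauchy–Schwarz then gives the first bound. The second follows, for every $p\ge2$, from $|\xi|^p\le(p/q)^p(e^{q\xi}+e^{-q\xi})$ with $q=\sqrt p/\epsilon$.

In the stated range of $p$, these bounds and $|D_T-1|\le|\xi|e^{|\xi|}$ give $\|D_T-1\|_{2p}\le C\epsilon\sqrt p$. Doob's inequality for the submartingale $1/D$ gives $\|\sup_uD_u^{-1}\|_{2p}\le C$. Garsia's inequality [9] states that $\|\langle N\rangle_T^{1/2}\|_{2p}\le\sqrt p\,\|N_T\|_{2p}$ for a continuous martingale $N$ started at zero. Apply it to $D-1$ and use
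$$\sqrt\tau\le\langle D\rangle_T^{1/2}\sup_uD_u^{-1}.$$
For larger $p$, the same argument gives a finite bound. ∎

### B. The iterates are Taylor polynomials

**Proposition 1.** *For every admissible instance,*
$$\phi(t,X_t)=\hat{\mathbb E}[\mathsf Y_t\,e^{\xi}\mid\mathcal F_t],\qquad \phi^j(t,X_t)=\sum_{i<j}\hat{\mathbb E}[\mathsf Y_t\,H_i(\xi,\tau)\mid\mathcal F_t]. \tag{5}$$

*Proof.* The first identity is Bayes' rule.

Let $\mathcal L$ be the generator of (1), and put $\psi=\phi^{j-1}$ and $\mathcal R\psi=(\partial_t+\mathcal L+\partial_xf^\top)\psi$. Itô's formula along (2) gives
$$d(\tilde Y^j-\psi)=\big(\partial_xf^\top(\tilde Y^j-\psi)+\mathcal R\psi\big)dt .$$
Solving this equation and returning to forward time,
$$\tilde Y^j_{T-t}=\psi(t,X_t)+\mathsf Y_t-\Gamma_{t,T}\psi(T,X_T)+\int_t^T\Gamma_{t,u}\mathcal R\psi(u,X_u)\,du .$$
The laws $P$ and $\hat P$ are equivalent, so Itô's formula along (1) turns this into
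$$\tilde Y^j_{T-t}=\mathsf Y_t-\int_t^T\Gamma_{t,u}\,\partial_x\phi^{j-1}g\,dW_u . \tag{6}$$
Since $\hat P$ is Markov, we may condition on $\mathcal F_t$ in (4). Using $dW=d\hat W-\theta\,du$, we get
$$\phi^j(t,X_t)=\hat{\mathbb E}\Big[\mathsf Y_t+\int_t^T\Gamma_{t,u}\,\partial_x\phi^{j-1}g\,\theta_u\,du\ \Big|\ \mathcal F_t\Big]. \tag{7}$$

Set $\Delta^i_u=\Gamma_{t,u}(\phi^{i+1}-\phi^i)(u,X_u)$ and $Z^i_u=\Gamma_{t,u}\partial_x(\phi^{i+1}-\phi^i)g$, with $Z^{-1}=0$. By (7),
$$d\Delta^i=-Z^{i-1}\theta\,du+Z^id\hat W,\qquad \Delta^0_T=\mathsf Y_t,\qquad\Delta^i_T=0\quad(i\ge1). \tag{8}$$
In Itô's formula for $\sum_{a=0}^i\Delta^aH^{i-a}$, the drift terms cancel the covariation terms. By (A3) and Lemma 1, this sum is a martingale. It starts at $\Delta^i_t$ and ends at $\mathsf Y_tH_i(\xi,\tau)$. Summing over $i<j$ proves (5). ∎

**Remark 1.** Formula (6) is a martingale control variate, as in [8]. With the exact score it gives $\phi^1=\phi$. This differs from [1, Prop. 1], where a reverse-time martingale is dropped from the regression although it is correlated with the current state. For $X=X_0+W$, $q_0=\mathcal N(0,1)$ and $\ell_f=x^2/2$, that proposition gives $\phi^1=(1+T)x/(1+t)$, whereas (4) gives $\phi^1=x$. We therefore do not use the convergence analysis of [1].

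### C. Upper bounds

**Proposition 2.** *The upper bounds in Theorem 1(a) and (b) hold, and $\limsup_j\mathrm{Err}_j(\epsilon)^{1/j}\le2\sqrt2$.*

*Proof.* For (a), choose the random radius $\varrho$ with $\varrho^{-1}=|M_T|/j+\sqrt{\tau/j}$. On $|\lambda|=\varrho$ we have $|\mathcal E_\lambda|\le e^{3j/2}$, so $|H_i|\le e^{3j/2}\varrho^{-i}$ for all $i$. Sum over $i\ge j$ when $\varrho\ge2$, and over $i<j$ when $\varrho<2$. In both cases,
$$\Big|e^\xi-\sum_{i<j}H_i\Big|\le\big(e^\xi+2e^{3j/2}\big)(2/\varrho)^j .$$
For $j\le\epsilon^{-2}$, Lemma 1 gives $\|e^\xi\|_4\le C$ and
$$\|\varrho^{-1}\|_{4j}\le C\big(\epsilon/\sqrt j+\epsilon^2j+\epsilon\sqrt j\big)\le C\epsilon\sqrt j .$$
Hölder's inequality and (5) prove the upper bound in (a).

For (b), let $C\ge1$ be the constant just obtained, and take $i=\lfloor(eC\epsilon)^{-2}\rfloor$. Then $\mathrm{Err}_i\le e^{-i}$. This also holds for $i=0$, by (A2).

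Finally, fix $0<\eta<1/2$ and take $\varrho^2=(1-2\eta)/8$. If $|\lambda|=\varrho$ and $a=\operatorname{Re}\lambda$, then
$$\operatorname{Re}\big(\lambda(1-\lambda)\big)=a-2a^2+\varrho^2\le(1-\eta)/4 .$$
Cauchy's estimate therefore gives $|H_i|\le\varrho^{-i}\,\mathcal E_{1/2}^{1-\eta}e^{|\xi|}$. Since $\hat{\mathbb E}[\mathcal E_{1/2}\mid\mathcal F_t]\le1$, the conditional Hölder inequality and Jensen's inequality yield
$$\|\phi^{i+1}-\phi^i\|_\rho\le\varrho^{-i}\sup_t\big(\hat{\mathbb E}e^{|\xi|/\eta}\big)^\eta\le2e^{4\epsilon^2/\eta}\varrho^{-i}.$$
Sum over $i<j$, take $j$-th roots, and let first $j\to\infty$ and then $\eta\to0$. ∎

## IV. Construction of Hard Instances

The construction has three phases. The state first records a stopped random walk in its fine digits. A fast flow then rearranges the plane without changing the Gaussian marginal. In the last phase, a spatially constant score error produces the prescribed likelihood ratio.

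### A. Rearranging a Gaussian

Let $\gamma$ denote the standard Gaussian measure on $\mathbb R^2$, and also its density. The following is a form of the approximation of measure-preserving maps by smooth ones [10].

**Lemma 2.** *Let $(A_i)$ and $(A_i')$ be finite Borel partitions of $\mathbb R^2$ with $\gamma(A_i)=\gamma(A'_i)$, and let $\eta>0$. There is a smooth field $w$, compactly supported in $(0,1)\times\mathbb R^2$ and satisfying $\operatorname{div}(\gamma w)=0$, whose time-one flow sends each $A_i$ into $A'_i$ outside a set of measure $\eta$.*

*Proof.* Applying the Gaussian distribution function to each coordinate reduces the claim to Lebesgue measure on the open unit square. Up to a small set, $A_i$ and $A_i'$ are unions of equally many squares of a fine grid. It thus suffices to approximate a permutation of squares. Errors add under composition of measure-preserving maps, so it suffices to exchange two adjacent squares.

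Center their union at the origin. Fill all but a small part of it with homothetic copies of a smooth, centrally symmetric, convex curve. Take the stream function equal on each curve to half the enclosed area, and cut it off near the center and near the outermost curve. Away from the cutoffs, every orbit has period two. By symmetry the time-one map there is $z\mapsto-z$, which exchanges the squares. Reparametrize time smoothly and concatenate these flows. ∎

### B. From stopping times to diffusions

Let $B$ be a scalar Wiener process under a measure $Q$. For a positive $C^1$ function $b$ and a finite $t^*$, set
$$\sigma=\inf\{t:|B_t|\ge b(t)\}\wedge t^* .$$
For a bounded function $U$ of the path up to $\sigma$, define its *transform*
$$F_U(\mu)=\mathbb E_Q\big[U\,e^{\mu B_\sigma-\mu^2\sigma/2}\big].$$
Write $S_iF=\sum_{l<i}F^{(l)}(-\tfrac12)/l!$. This is the Taylor polynomial of $F$ at $-\frac12$, evaluated at $\frac12$.

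**Proposition 3.** *There is a universal $c_0>0$ with the following property. Suppose that $U$ takes values in the unit $\ell^1$ ball of $\mathbb R^d$, and that*
$$K\ge\mathbb E_Q\exp\big(B_\sigma^2/\epsilon^2+B_\sigma/2-\sigma/8\big). \tag{9}$$
*Put $F=(c_0/K)F_U$, and fix $j$. Along a sequence of $\epsilon$-admissible planar instances, the Gram matrix of $\phi(0,\cdot),\phi^1(0,\cdot),\dots,\phi^j(0,\cdot)$ in $L^2(\rho_0)$ converges to that of $F(\frac12),S_1F,\dots,S_jF$ in $\mathbb R^d$.*

*Proof.* By conditioning and approximation in $L^1(Q)$, we may assume that $U$ is a continuous function of $(B_\sigma,\sigma)$. Note that $K\ge1$, and set
$$c_0=\tfrac12\inf_{u\ge0}e^{u^2}\Pr\big(\mathcal N(0,1)>u+\tfrac12\big)\in(0,1).$$
We build one instance for each large integer $m$.

*Step 1: a discrete model.* Put $h=\sqrt{t^*/m}$. Take independent fair signs $\zeta_1,\dots,\zeta_m$ and an independent Bernoulli variable $\zeta_0$ of mean $c_0/K$. Let $r_l=\prod_{a=1}^l(1+h\zeta_a)$. Let $N$ be the first $l$ with $|\log r_l|\ge b(lh^2)$, capped at $m$. Set $r=r_N$ if $\zeta_0=1$, and $r=1$ otherwise. Then $\mathbb Er=1$.

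The pairs $(-\log r_N,h^2N)$ are uniformly bounded. By Donsker's theorem, they converge in law to $(B_\sigma,\sigma)$ under the density $e^{B_\sigma/2-\sigma/8}$, which gives $B$ drift $\frac12$. For large $m$, (9) and Markov's inequality therefore give
$$\Pr(|\log r|>z)\le2c_0e^{-z^2/\epsilon^2},\qquad z\ge0 .$$

Let $R^\circ=\exp(\epsilon V_1-\epsilon^2/2)$, with $V_1$ standard normal. By the choice of $c_0$, the last bound is at most each of $\Pr(\log R^\circ>z)$ and $\Pr(\log R^\circ<-z)$. Consequently,
$$\mathbb E(r-a)_+\le\mathbb E(R^\circ-a)_+\quad(a\ge1),\qquad \mathbb E(a-r)_+\le\mathbb E(a-R^\circ)_+\quad(a\le1).$$
The means agree, so $r$ precedes $R^\circ$ in the convex order. By Strassen's theorem [11], two integrable laws in convex order admit a martingale coupling. We may thus arrange that $\mathbb E[R^\circ\mid r]=r$.

Now generate variables in the order
$$\varsigma,\ \zeta_0,\ \zeta_1,\dots,\zeta_m,\ V_2,\ V_1 .$$
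Here $\varsigma$ is uniform on $\{\pm1\}^d$ and independent of the $\zeta$'s. The variable $V_2$ has an independent half-normal modulus, and its sign $\beta$ has conditional mean
$$\zeta_0\,\varsigma^\top U(-\log r_N,h^2N).$$
The conditional law of $V_1$ depends only on $r$, through the coupling above. Since $\varsigma$ is centered, $\beta$ is fair given the $\zeta$'s and $V_1$. Hence $V=(V_1,V_2)$ has law $\gamma$.

*Step 2: recording the model in the state.* Take $T=m$, $\Sigma_t=\operatorname{diag}(1+t,T^2+t)$ and $q_0=\mathcal N(0,\Sigma_0)$. Write $X_t=(x_t,y_t)$ and $\bar X_t=\Sigma_t^{-1/2}X_t$. For a large $\Lambda$, put
$$u_i=\sum_{l=1}^i\Lambda^{2-4l},\qquad t_1=u_{m+3},$$
and let $k=0$ on $[0,t_1]$.

Given $\mathcal F_{u_{i-1}}$, the fractional part of $\Lambda^{2i}x_{u_i}$ is a normal variable of standard deviation $\Lambda$ taken modulo one. Apply its conditional distribution function to it, and call the result $\upsilon_i$. This variable is uniform, $\mathcal F_{u_i}$-measurable and independent of $\mathcal F_{u_{i-1}}$. Generate $\varsigma$ from $x_0$, and the other $m+3$ variables of Step 1 successively from $\upsilon_1,\dots,\upsilon_{m+3}$.

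As $\Lambda\to\infty$, these distribution functions converge uniformly to the identity. Moreover, $\Lambda^{2i}(x_{t_1}-x_{u_i})$ and $x_{t_1}-x_0$ tend to zero in probability. Hence $(x_0,\upsilon)$ differs from a function of $x_{t_1}$ by a term that vanishes in probability. The law of $(x_0,\upsilon)$ does not depend on $\Lambda$, and $V$ is a fixed Borel function of it. By Lusin's theorem, $V$ is arbitrarily close in probability to some $\Theta_0(\bar X_{t_1})$ once $\Lambda$ is large.

*Step 3: moving the state to $V$.* Partition the plane into small squares $A'_i$ and one remainder of small measure. For large $\Lambda$, the sets $\Theta_0^{-1}(A_i')$ have nearly the same measures as the $A'_i$. Correct them on a small set and apply Lemma 2. The resulting flow sends $\bar X_{t_1}$ close to $V$ in probability.

Put $t_2=t_1+\delta$ and
$$k(t,z)=\delta^{-1}\Sigma_t^{1/2}\,w\big((t-t_1)/\delta,\ \Sigma_t^{-1/2}z\big).$$
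The density $p_t$ of $\mathcal N(0,\Sigma_t)$ solves the heat equation and satisfies $\operatorname{div}(p_tk)=0$. It is therefore the exact marginal at every time. Also,
$$d\bar X_t=\delta^{-1}w\big((t-t_1)/\delta,\bar X_t\big)dt-\tfrac12\Sigma_t^{-1}\bar X_t\,dt+\Sigma_t^{-1/2}dW_t .$$
By Grönwall's inequality, the effect of the last two terms on $[t_1,t_2]$ vanishes as $\delta\to0$. We can thus choose the partition, $\Lambda$, $w$ and $\delta$, in that order, so that
$$t_2\le1/m,\qquad P\big(\|\bar X_{t_2}-V\|>1/m\big)\le1/m. \tag{10}$$

*Step 4: the score error.* Let $v=(\epsilon/(1+t),0)$ for $t>t_2$, and $v=0$ before. Then (A4) holds. On $[t_2,T]$, under $P$, the process $x_t/(1+t)$ is a reverse-time martingale with diffusion coefficient $1/(1+t)$. Girsanov's formula becomes
$$\log R=\epsilon\Big(\frac{x_{t_2}}{1+t_2}-\frac{x_T}{1+T}\Big)-\frac{\epsilon^2}2\Big(\frac1{1+t_2}-\frac1{1+T}\Big). \tag{11}$$

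Conditions (A1) and (A2) are immediate. To check (A3), note that $\theta$ is constant after $t_2$. Before $t_2$, the density $R_t$ is a constant multiple of $e^{ax_t}\,\mathbb E[e^{a(x_{t_2}-x_t)}\mid X_t]$ for some constant $a$. The last factor is smooth, is bounded above and away from zero, and has bounded derivatives. Thus, on each of the two time intervals, $\theta$ is a smooth bounded function of $(t,X_t)$ with bounded derivatives. Equation (7) reads
$$\partial_t\phi^j+\tfrac12\Delta\phi^j+\partial_x\phi^j(k-\theta)+\partial_x\phi^{j-1}\theta=0,\qquad\phi^j(T,\cdot)=\nabla\ell_f,$$
where $\partial_x$ is the full Jacobian. By induction, its solutions have bounded spatial derivatives of all orders. This proves (A3).

*Step 5: the limit $m\to\infty$.* By (10) and (11), $R-R^\circ\to0$ and $y_T/T-V_2\to0$ in probability. The second statement gives $\mathsf Y_0-(0,\beta)\to0$.

Take the starting time $t=0$. Writing $dR_t=\chi_t^\top dW_t$, we have $\xi=\log(R_0/R)$ and $\tau=\int\|\chi_t\|^2R_t^{-2}dt$. Define $\chi^\circ,\xi^\circ,\tau^\circ$ in the same way from $R^\circ_t=\mathbb E[R^\circ\mid\mathcal F_t]$, which starts at $1$.

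The variables $R$, $R^\circ$ and their reciprocals are bounded in every $L^p(P)$, uniformly in $m$. The Doob and Burkholder–Davis–Gundy inequalities show that $\sup_t|R_t-R_t^\circ|$ and $\int\|\chi-\chi^\circ\|^2dt$ tend to zero in every $L^p$. They also bound $\sup_t1/R_t$, $\sup_t1/R_t^\circ$ and $\int\|\chi\|^2dt$ in every $L^p$. Hence $(\xi,\tau)$ and $(\xi^\circ,\tau^\circ)$ are bounded in every $L^p$, and their difference tends to zero there.

The first components of $\phi$ and of all $\phi^i$ vanish. By (5), the second component of $(\phi^{i+1}-\phi^i)(0,X_0)$ equals
$$\mathbb E\big[R^\circ\beta\,H_i(\xi^\circ,\tau^\circ)\mid\mathcal F_0\big]+o(1)$$
in every $L^p$. The iterated integrals are martingales under the density $R^\circ$. We may therefore stop them at $u_{m+2}$, when $\beta$ is known and $R^\circ_t=r$. Averaging over $\beta$ leaves
$$\frac{c_0}K\,\varsigma^\top\mathbb E\big[r_N\,U(-\log r_N,h^2N)\,H_i(-\log r_N,\tau')\mid\mathcal F_0,\ \zeta_0=1\big], \tag{12}$$
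where $\tau'$ is the part of $\tau^\circ$ accumulated while $\zeta_1,\dots,\zeta_N$ are generated.

While $\zeta_l$ is generated, $R_t^\circ=r_{l-1}(1+h\,\mathbb E[\zeta_l\mid\mathcal F_t])$. The martingale $\mathbb E[\zeta_l\mid\mathcal F_t]$ runs from $0$ to $\pm1$. Given the past, its quadratic variation $J_l$ has mean one and universally bounded second moment. We have $\tau'=(1+O(h))h^2\sum_{l\le N}J_l$, and the centered sum $h^2\sum_{l\le N}(J_l-1)$ has variance $O(mh^4)\to0$. We may thus replace $\tau'$ by $h^2N$ in (12).

By Step 1, expression (12) is then, up to $o(1)$,
$$\frac{c_0}K\,\varsigma^\top\mathbb E_Q\big[U\,e^{-B_\sigma/2-\sigma/8}H_i(B_\sigma,\sigma)\big]=\varsigma^\top\frac{F^{(i)}(-\frac12)}{i!}.$$
The equality follows from the definition of $H_i$ with $\mu=\lambda-\frac12$. Likewise, the second component of $\phi(0,X_0)$ is $\mathbb E[\beta\mid\mathcal F_0]+o(1)=\varsigma^\top F(\frac12)+o(1)$. Finally, $d\rho_0/dq_0=R_0\to1$ in every $L^p$, and $\mathbb E\varsigma\varsigma^\top=I$. Hence the Gram matrices converge. ∎

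## V. Lower Bounds

To bound $\mathrm{Opt}_j$ from below, we need transforms that are flat at $-\frac12$ and not too small at $\frac12$. The floor in Theorem 1(b) comes from a square-root boundary, whose exit time has a polynomial tail [12]. We prove the estimate that we need.

### A. Building blocks

Put $\varphi(x)=(1-|x|)_+$ and $\Phi(\mu)=e^{-\mu^2/2}\int\varphi(x)e^{\mu x}dx$.

**Lemma 3.** *Let $b(t)^2=4+\kappa t$ with $0\le\kappa\le1$. For $0\le t<t^*-1$ and $q\in\{0,1\}$, there is a variable $U_{t,q}$ with transform $\mu^q\Phi(\mu)e^{-t\mu^2/2}$ such that*
$$|U_{t,q}|\le\omega(t):=b(t+1)\exp\Big(C_1\int_0^{t+1}b(u)^{-2}du\Big),$$
*where $C_1$ is universal.*

*Proof.* Consider a Wiener process started in $[-a/2,a/2]$ and killed at $\pm a$. By scaling, its density on $[-a/2,a/2]$ at any time in $[a^2/4,a^2]$ is at least $c/a$.

Divide $[0,t+1]$ into intervals $[u,u']$ with lengths in $[b(u)^2/4,b(u)^2]$. To do so, take the shortest allowed length until the remainder fits. The function $b^2$ at most doubles on each interval, so there are at most $8\int_0^{t+1}b^{-2}$ intervals. Apply the density bound on each, with $a=b(u)$. It follows that the density $\pi$ of $B_{t+1}$ on $\{\sigma>t+1\}$ is at least $1/\omega(t)$ on $[-1,1]$.

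Take
$$U_{t,0}=\mathbf 1_{\sigma>t+1}\,(\varphi/\pi)(B_{t+1}),\qquad U_{t,1}=-\mathbf 1_{\sigma>t+1}\,(\varphi'/\pi)(B_{t+1}).$$
Optional stopping and integration by parts give the stated transforms. ∎

By Brownian scaling, replacing $b(t)$ by $\alpha b(t/\alpha^2)$ replaces $\mu$ by $\alpha\mu$ in all transforms.

**Lemma 4.** *Fix such a scaled boundary, and a constant $K$ that satisfies (9) for all $t^*$. Suppose that there are scalar variables $|U_0|\le1$ whose transforms converge to $F_0$ as $t^*\to\infty$, uniformly on complex neighborhoods of $\pm\frac12$. If $F_0$ vanishes to order at least $j$ at $-\frac12$, then*
$$\mathrm{Opt}_j(\epsilon)\ge c_0|F_0(\tfrac12)|/(2K).$$

*Proof.* Take $U=(U_0/2,\eta U_{0,0},\dots,\eta U_{j-1,0})$, with a fixed $\eta>0$ small enough that $\|U\|_1\le1$. The last $j$ transforms are $\eta\Phi(\alpha\mu)z^l$ for $0\le l<j$, where $z=e^{-\alpha^2\mu^2/2}$ is a local coordinate at $\mu=-\frac12$. No nontrivial combination of them vanishes there to order $j$.

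In the limit $t^*\to\infty$, the vectors $S_1F,\dots,S_jF$ therefore form a basis of $\{0\}\times\mathbb R^j$. The distance from $F(\frac12)$ to their span is $c_0|F_0(\frac12)|/(2K)$. The distance to the span of linearly independent vectors is a continuous function of the Gram matrix, so Proposition 3 completes the proof. ∎

### B. Few iterations

**Proposition 4.** *If $1\le j\le\epsilon^{-2}$, then $\mathrm{Opt}_j(\epsilon)\ge(c\epsilon\sqrt j)^j$.*

*Proof.* Take $\kappa=0$ and $\alpha=\epsilon\sqrt j\le1$. The scaled boundary is $2\alpha$, so $K=e^{4j}$ satisfies (9).

Put $\nu=\alpha\mu$ and $\Psi(\nu)=\int_0^1e^{-t\nu^2/2}dt$. For $2a+q\le j$ with $q\in\{0,1\}$,
$$\nu^{2a+q}\,\Psi^j=\nu^q\big(2-2e^{-\nu^2/2}\big)^a\,\Psi^{j-a}.$$
The right side is the integral of $\nu^qe^{-t\nu^2/2}$ against a signed measure on $[0,j]$ of total variation at most $2^j$. Also, $\omega\le C^j$ on $[0,j]$. By the binomial theorem and Lemma 3,
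$$F_0(\mu)=C^{-j}(\nu+\alpha/2)^j\,\Psi(\nu)^j\,\Phi(\nu)$$
is the transform of some $|U_0|\le1$ for all large $t^*$. It vanishes to order $j$ at $-\frac12$, and $F_0(\frac12)\ge(c\alpha)^j$. Apply Lemma 4. ∎

### C. The accuracy floor

**Proposition 5.** *For every $j\ge1$, $\mathrm{Opt}_j(\epsilon)\ge e^{-C/\epsilon^2}$.*

*Proof.* Take $\kappa=\epsilon^2/16$ and $\alpha=1$. We have $B_\sigma/2\le B_\sigma^2/\epsilon^2+1/16$ and $2B_\sigma^2/\epsilon^2\le8/\epsilon^2+\sigma/8$. Hence $K=e^{9/\epsilon^2}$ satisfies (9).

Let $m=\lceil16C_1/\epsilon^2\rceil+3$, so that $m\le C/\epsilon^2$. Then $\omega(t)\le2(1+\epsilon^2(t+1)/64)^{m-2}$, and therefore
$$\omega(t)\le C^m\quad(t\le2m),\qquad\omega(t)\le C^m(t/m)^{m-2}\quad(t\ge2m).$$

Let $a(t)=(2\pi t)^{-1/2}\mathbf 1_{t>0}$, and let $a_m(t)=\sum_{l=0}^m(-1)^l\binom ml a(t-l)$ be its $m$-th difference. We have $\int_0^{2m}|a_m|\le C^m$. For $t\ge2m$,
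$$|a_m(t)|\le|a^{(m)}(t-m)|\le(2m/t)^m .$$
It follows that $\int_0^\infty\omega|a_m|\,dt\le C^m$. For a suitable $C$ and all large $t^*$, the variable
$$U_0=C^{-m}\Big[\sum_{l=0}^m(-1)^l\binom mlU_{l,0}+\int_0^{t^*-1}a_m(t)\,U_{t,1}\,dt\Big]$$
thus satisfies $|U_0|\le1$.

For $\operatorname{Re}\mu^2>0$, we have $\int_0^\infty a(t)e^{-t\mu^2/2}dt=1/\sqrt{\mu^2}$, with the principal square root. The transforms of $U_0$ converge locally uniformly in this region to
$$F_0(\mu)=C^{-m}\,\Phi(\mu)\,\big(1-e^{-\mu^2/2}\big)^m\Big(1+\frac{\mu}{\sqrt{\mu^2}}\Big).$$
The last factor is identically $0$ near $-\frac12$ and equals $2$ near $\frac12$. So Lemma 4 applies for every $j$, with $F_0(\frac12)\ge e^{-C/\epsilon^2}$. ∎

### D. The rate of divergence

**Proposition 6.** *$\liminf_j\mathrm{Err}_j(\epsilon)^{1/j}\ge2\sqrt2$.*

*Proof.* Take $b\equiv L$, $K=e^{L^2/\epsilon^2}$ and $U=\frac12(\cos(\sigma/16),\sin(\sigma/16))$. Identify $\mathbb R^2$ with $\mathbb C$ and let $t^*\to\infty$. The Laplace transform of the exit time from $(-L,L)$ and Proposition 3 give $\mathrm{Err}_j\ge|S_jF-F(\frac12)|$ for every $j$, where
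$$F(\mu)=\frac{c_0}{2K}\,\frac{\cosh(L\mu)}{\cosh\big(L\sqrt{\mu^2-\mathrm i/8}\big)} .$$

The poles of $F$ are simple and solve $\mu^2=\mathrm i/8-a$, with $a=(2l+1)^2\pi^2/(4L^2)$ for $l\ge0$. The root nearer to $-\frac12$ satisfies
$$|\mu+\tfrac12|^2=|\mu|^2-|\operatorname{Re}\mu|+\tfrac14 .$$
This is strictly increasing in $a$, because $|\mu|$ increases and $|\operatorname{Re}\mu|$ decreases. Hence there is a unique nearest pole, at a distance $\varrho_L$ from $-\frac12$.

As $L\to\infty$, this pole tends to $-(1+\mathrm i)/4$, so $\varrho_L\to1/(2\sqrt2)$. When $\varrho_L<1$, its geometric series dominates $S_jF$, and $|S_jF-F(\frac12)|^{1/j}\to1/\varrho_L$. ∎

Propositions 2 and 4–6 prove Theorem 1.

**Remark 2.** If a regression class contains $\phi^1,\dots,\phi^j$, then regression over that class returns the same first $j$ iterates. The lower bounds therefore also hold for a class of dimension at most $j+1$ that contains the exact solution $\phi$.

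## VI. An Explicit Divergent Example

The hard instances above change with $j$. With degenerate noise and nonsmooth data, divergence occurs in a single model that can be solved exactly.

Take $T=2$, $f=k=0$, $X_0\sim\mathcal N(0,I_2)$ and $\ell_f(x,y)=|y|$. On $[0,1]$, let $g=\operatorname{diag}(0,1)$ and $v=0$. On $(1,2]$, let $g=\operatorname{diag}(1,0)$ and $v=(\sqrt2\,\epsilon\operatorname{sign}(y)/t,\,0)$. Conditions (A2) and (A4) hold. The discontinuities lie in $\{y=0,\ t\ge1\}$, which almost every path avoids.

**Proposition 7.** *In this model, for every $\epsilon>0$, $t<1$, $y\in\mathbb R$ and $|x|>\pi\sqrt{2/3}/\epsilon$,*
$$\limsup_{j\to\infty}\|\phi^j(t,x,y)\|^{1/j}=\frac{2}{\sqrt{1+2\pi^2/(\epsilon x)^2}}>1 .$$

*Proof.* On $[1,2]$ the coordinate $y$ is frozen, and $\phi^j=(0,\operatorname{sign}y)$ for all $j\ge1$. The computation that gave (11) now gives $R_1=\exp(L\operatorname{sign}y_1-\epsilon^2/4)$, where $L=\epsilon x_0/\sqrt2$.

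For $t\le1$, put $z_t=-\log R_t-\epsilon^2/4$. For $t<1$ and $L\ne0$, this is a smooth function of the state with $|z_t|<|L|$. Moreover, $z_1=-L\operatorname{sign}y_1$ and $dz=dM-\frac12d\langle M\rangle$. Since $z$ is bounded given $x_0$, the martingale $M$ is square integrable given $x_0$.

With $\mu=\lambda-\frac12$, expand
$$\psi(\lambda,z)=\frac{e^{-2\mu z}-\cosh(2\mu L)}{\sinh(2\mu L)}=\sum_{i\ge0}\lambda^i\psi_i(z).$$
This function solves $\frac12\psi''+\mu\psi'=0$ and equals $\pm1$ at $z=\mp L$. With $\psi_{-1}=0$, it follows that
$$d\psi_i(z_t)=\psi_i'\,dM-\psi'_{i-1}\,d\langle M\rangle .$$
This is the recursion (8), with the correct values at $t=1$. The functions involved are smooth along almost every path, so the derivation of (6) and (7) applies at each step. By induction, $\phi^j=(0,\sum_{i<j}\psi_i(z_t))$.

The singularity of $\psi$ at $\mu=0$ is removable. At $\mu=\pm\mathrm i\pi/(2L)$ the numerator is $1+e^{\mp\mathrm i\pi z/L}\ne0$, so these points are the nearest poles. The radius of convergence in $\lambda$ is thus $\frac12\sqrt{1+\pi^2/L^2}$. It is smaller than one in the stated region, and the Cauchy–Hadamard formula gives the claim. ∎

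**Remark 3 (Limitations).** Theorem 1 describes what the accuracy of the score alone can guarantee. In the hard instances, the horizon, the initial variance and the size of the feedback are not bounded uniformly. Each of these instances has bounded $\theta$, so its iterates eventually converge by [4]. The theorem shows that the number of iterations needed to pass below the floor has no bound in terms of $\epsilon$ and the target accuracy.

The span bound does not cover state-dependent combinations of iterates, or the time-marching scheme of [3]. The obstruction is also specific to regression on reversed trajectories. If (6) is evaluated on the forward trajectories, exact regression returns $\phi$ in one step and needs no score.
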